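\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\DeclareMathOperator{\Q}{Q}
\DeclareMathOperator{\R}{R}
\DeclareMathOperator{\tr}{tr}
\newcommand{\AQ}{\widetilde{\mathrm{Q}}}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\bigkron}{\mathop{\boxtimes}}

\title{Tree tensors are extremal for tensor-to-matrix restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a tensor $T$ of order $k$, let $\Q_{i,j}(T)$ be the largest rank of a matrix on legs $i$ and $j$ to which $T$ restricts. Over large enough fields, Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam bounded each flattening rank by the product of $\Q_{i,j}(T)$ over all pairs that the flattening separates. This product has up to $k^2/4$ factors. We determine how far the bound can be improved, up to constants that depend only on $k$.

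Given any upper bounds on the $\Q_{i,j}$, we construct $k^{O(k)}$ tree tensors (identity matrices placed on the edges of a tree) that obey these bounds. Over large enough fields, their direct sum restricts to \emph{every} tensor that obeys the bounds. Hence tree tensors maximize flattening rank, tensor rank and every spectral point, up to a factor $k^{O(k)}$. In particular, over any field and at the cost of a constant, the product above can be reduced to the $k-1$ factors along a spanning tree. The number $k-1$ is optimal.

We prove two further lower bounds. No tree is redundant in such decompositions, so that $k^{\Theta(k)}$ summands are necessary. An example built from the cross product shows that, in characteristic other than two, the constant in the spanning tree inequality must grow at least exponentially with $k$. As an application, over infinite fields we find the optimal exponents with which $\max_{i,j}\Q_{i,j}$ bounds the asymptotic subrank and the regularized $\Q_{s,t}$ from above. They are $2-2/k$ and $k/2$.
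\end{abstract}

\section{Introduction}

One way to study a tensor is to look at the matrices inside it. Choose two legs $i,j$ of a $k$-tensor $T$, contract each other leg with a linear functional, and let $\Q_{i,j}(T)$ be the largest rank of a matrix that arises in this way. For $k=3$ this is the maximal rank in a linear space of matrices. In quantum information it is the largest Schmidt rank that parties $i$ and $j$ can reach by stochastic local operations when the other parties assist them.

The subject of this paper is how complicated $T$ can be when all these matrices have small rank. We show that the worst cases are explicit tensors associated with trees. We begin with the inequality that prompts the question and with earlier structure theorems.

\subsubsection*{Flattening ranks and tensor-to-matrix restrictions}

A \emph{cut} is a nonempty proper subset $I\subset[k]$. We write $I^c$ for its complement and $\R_I(T)$ for the corresponding flattening rank. Christandl, Hoeberechts, Nieuwboer, Vrana and Zuiddam \cite[Theorem~1.6]{CHNVZ} proved that
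\begin{equation}\label{eq:old}
 \R_I(T)\le \prod_{i\in I,\ j\in I^c}\Q_{i,j}(T)
 \qquad\text{if } |\FF|>\R_I(T).
\end{equation}
The case $k=3$ is due to Bri\"et, Christandl, Leigh, Shpilka and Zuiddam \cite[Theorem~1.13]{BCLSZ}. In \cite{CHNVZ}, inequality \eqref{eq:old} supplies the growth estimate by which well-orderedness of the values of a spectral point passes from one format to all formats. It also gives a lower bound on asymptotic subrank.

If one side of the cut is a single leg, a star of identity matrices attains equality in \eqref{eq:old}, whatever the values on the right. For other cuts there is a gap. If all $\Q_{i,j}(T)\le n$, then \eqref{eq:old} gives $\R_I(T)\le n^{|I|(k-|I|)}$. Applied to one leg after another, it bounds the tensor rank by $n^{k(k-1)/2}$. We will see that the correct exponent is $k-1$ in both cases.

\subsubsection*{Structure of tensors with small matrix restrictions}

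For a \emph{single} pair $s,t$, the meaning of small $\Q_{s,t}$ is known. Moshkovitz and Zhu \cite{MZ}, generalizing Flanders \cite{Fla}, showed that $T$ is a sum of $O_k(\Q_{s,t}(T))$ tensors, each of which is a product across some cut separating $s$ from $t$. This can be read as a max-flow min-cut theorem. The regularization of $\Q_{s,t}$ has since been used to show that new spectral points of higher-order tensors exist \cite{ALP}; see also \cite{BCFLN}. In a related, qualitative direction, Karam \cite{Kar} determined when boundedness of several ranks defined by partitions of the legs forces boundedness of another.

For graphs, the theorem of Gomory and Hu \cite{GH} certifies the maximum flows between \emph{all} pairs with one weighted tree. Our main theorem is an analogue for tensors. It needs a sum of trees, and we prove that every labelled tree has to be allowed in this sum.

\subsubsection*{New results}
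\begin{itemize}
\item For any upper bounds on the $\Q_{i,j}$, over large enough fields, we construct a direct sum of $k^{O(k)}$ tree tensors that is universal for these bounds. Each summand obeys the bounds exactly.
\item We deduce the best possible form of \eqref{eq:old}, up to a factor depending only on $k$. In particular, $k-1$ factors suffice. An example shows that the constant cannot be dropped.
\item We prove a lower bound for simulating one tree tensor by a sum of others. It shows that the number of summands cannot be reduced below $k^{k-2}$.
\item Over infinite fields, we determine the largest asymptotic subrank, and the largest regularized $\Q_{s,t}$, compatible with a common bound on the $\Q_{i,j}$, again up to factors depending only on $k$.
\end{itemize}

\subsection{A universal sum of trees}

Let $\unit{n}_{i,j}$ be the $k$-tensor that is the $n\times n$ identity matrix on legs $i,j$ and has dimension one on all other legs. A tree $\tau$ with vertex set $[k]$ and positive integers $n_e$ on its edges define the \emph{tree tensor}
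\[
 \Gamma=\bigkron_{e\in\tau}\unit{n_e}_e .
\]
We call $n_e$ the \emph{dimension} of the edge $e$, and write $\Gamma_\tau(n)$ when all edges have dimension $n$.

A \emph{profile} $q$ assigns a positive integer $q_{i,j}$ to each unordered pair of distinct legs. A tensor $T$ is \emph{$q$-bounded} if $\Q_{i,j}(T)\le q_{i,j}$ for all pairs. Throughout, $k\ge3$ and
\[
 N_k=(4k^4)^{k-1}.
\]

\begin{theorem}\label{th:main}
Let $q$ be a profile and let $|\FF|>1+\max_{i,j} q_{i,j}$. There are $q$-bounded tree tensors $\Gamma_1,\dots,\Gamma_N$ with $N\le N_k$ such that every $q$-bounded $k$-tensor $T$ over $\FF$, of any format, satisfies
\[
 T\le \Gamma_1\oplus\dots\oplus\Gamma_N .
\]
\end{theorem}

The proof starts from a Schur complement expansion for one pair of legs, following the method of \cite{Fla,CM,MZ}. The obstacle to treating all pairs is that the summands of a decomposition can be more complicated than their sum. We use a form of the expansion whose factors are restrictions of the tensor being expanded, and we treat the pairs in increasing order of $q_{i,j}$. Then no step spoils the bound for any other pair.

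\subsection{The optimal tensor-to-matrix inequality}

Theorem~\ref{th:main} reduces a whole class of extremal problems to a finite optimization over trees.

\begin{corollary}\label{cor:extremal}
Let $q$ and $\FF$ be as in Theorem~\ref{th:main}. Let $f$ be a nonnegative function on $k$-tensors that is monotone under restriction and satisfies $f(S\oplus T)\le f(S)+f(T)$. Then
\[
 \max_\Gamma f(\Gamma)\ \le\ \sup_T f(T)\ \le\ N_k\max_\Gamma f(\Gamma),
\]
where $T$ ranges over $q$-bounded tensors and $\Gamma$ over $q$-bounded tree tensors.
\end{corollary}

This covers flattening ranks, tensor rank, asymptotic rank, and all points of Strassen's asymptotic spectrum \cite{Str}. For $f=\R_I$ it gives, for every profile, the best possible replacement for \eqref{eq:old} up to the factor $N_k$. The following consequence is easier to compare with \eqref{eq:old}.

\begin{theorem}\label{th:spanning}
Let $T\neq0$ be a $k$-tensor and $I$ a cut with $|\FF|>\R_I(T)$. The complete bipartite graph between $I$ and $I^c$ has a spanning tree $\tau$ such that
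\begin{equation}\label{eq:new}
 \R_I(T)\le N_k\prod_{\{i,j\}\in\tau}\Q_{i,j}(T).
\end{equation}
In particular, $\Q_{i,j}(T)\ge \R_I(T)^{1/(k-1)}/(4k^4)$ for some $i\in I$ and $j\in I^c$. Over an arbitrary field, \eqref{eq:new} holds with $2^{(k-1)(k-2)}N_k$ in place of $N_k$.
\end{theorem}

The exponent $1/(k-1)$ is optimal for every cut. Indeed, if $\tau$ is a spanning tree of this bipartite graph, then $\Gamma_\tau(n)$ has $\R_I=n^{k-1}$ and all $\Q_{i,j}=n$.

For $|I|=1$, inequality \eqref{eq:old} is \eqref{eq:new} with constant $1$. This constant fails for general cuts, already when $k=4$.

\begin{theorem}\label{th:cross}
Let $\FF$ have characteristic other than two, and let $k=3m+1$ with $m\ge1$. There are a $k$-tensor $T$ and a cut $I$ with $\R_I(T)=9^m$ and $\Q_{i,j}(T)\le2$ for all $i\ne j$. So for these $k$ the constant in \eqref{eq:new} must be at least $(9/8)^{(k-1)/3}$.
\end{theorem}

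\subsection{Every tree is needed}

A flattening rank distinguishes trees only through the edges that cross one cut. The next bound separates each tree from all other trees at once.

\begin{theorem}\label{th:lower}
Let $\FF$ be any field, $\tau$ a tree on $[k]$, and $m\ge n\ge1$. If
\[
 \Gamma_\tau(n)\le \Gamma_{\tau_1}(m)\oplus\dots\oplus\Gamma_{\tau_N}(m)
\]
for trees $\tau_1,\dots,\tau_N$ on $[k]$ that are all different from $\tau$, then $Nm^{k-2}\ge n^{k-1}$.
\end{theorem}

For $m=n$ this says $N\ge n$, which is exact: split one edge into its $n$ rank-one terms, and move the resulting edge of dimension one elsewhere.

Let $\Sigma(n)=\bigoplus_\tau\Gamma_\tau(n)$, where $\tau$ ranges over all $k^{k-2}$ trees on $[k]$.

\begin{corollary}\label{cor:number}
\leavevmode
\begin{enumerate}[\upshape(a)]
\item If $|\FF|>n+1$, then every $k$-tensor with all $\Q_{i,j}\le n$ is a restriction of $\Sigma(N_kn)$.
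\item Over any field, all $\Q_{i,j}(\Sigma(n))$ are at most $k^{k-2}n$. If $\Sigma(n)$ is a restriction of a direct sum of fewer than $k^{k-2}$ tree tensors with edge dimensions at most $m$, where $m\ge n$, then $m>n^{1+1/(k-2)}/k$.
\end{enumerate}
\end{corollary}

Thus, for constant profiles over an infinite field, the optimal number of trees is exactly $k^{k-2}$ if edge dimensions may be inflated by a factor depending on $k$. Part (b), with $m=k^{k-2}n$ and $n$ large, also shows that $N_k$ in Theorem~\ref{th:main} cannot be replaced by anything below $k^{k-2}$.

\subsection{Asymptotic parameters}

Let $\AQ(T)$ be the asymptotic subrank, and let $\AQ_{s,t}(T)=\lim_{m\to\infty}\Q_{s,t}(T^{\boxtimes m})^{1/m}$.

\begin{theorem}\label{th:asymp}
Let $\FF$ be infinite. If $\Q_{i,j}(T)\le n$ for all $i\ne j$, then
\[
 \AQ(T)\le N_k\,n^{2-2/k}
 \qquad\text{and}\qquad
 \AQ_{s,t}(T)\le N_k\,n^{k/2}\quad\text{for all } s\ne t.
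\]
Neither exponent can be lowered, even if $N_k$ is replaced by another function of $k$.
\end{theorem}

In the other direction, \cite[Corollary~3.5]{CHNVZ} derives $\AQ(T)\ge\min_I\R_I(T)^{2/(k(k-1))}$ from \eqref{eq:old}. Remark~\ref{rem:barrier} shows that lower bounds on the numbers $\Q_{i,j}(T)$ alone cannot improve this exponent.

\subsection{Tensor preliminaries}

\paragraph{Restrictions and ranks.}
All vector spaces are finite-dimensional. We write $S\le T$ if $S$ is the image of $T$ under a linear map on each leg. We write $\boxtimes$ for the Kronecker product, $\R$ for tensor rank, and $\R_i$ for $\R_{\{i\}}$. The subrank $\Q(T)$ is the largest $r$ with $\sum_{a=1}^re_a^{\otimes k}\le T$, and $\AQ(T)=\lim_m\Q(T^{\boxtimes m})^{1/m}$. The limits defining $\AQ$ and $\AQ_{s,t}$ exist by supermultiplicativity.

We have $T\le S_1\oplus\dots\oplus S_N$ if and only if $T=T_1+\dots+T_N$ with $T_a\le S_a$. The functions $\Q_{i,j}$ and $\R_I$ are monotone and subadditive, and $\Q_{i,j}\le\R_I$ whenever $I$ separates $i$ from $j$.

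\paragraph{Tree tensors.}
For $\Gamma=\bigkron_{e\in\tau}\unit{n_e}_e$ we have
\begin{equation}\label{eq:tree}
 \R_I(\Gamma)=\prod_{e\text{ crosses }I}n_e,\qquad
 \R(\Gamma)=\prod_{e\in\tau}n_e,\qquad
 \Q_{i,j}(\Gamma)=\min_{e\text{ on the path from $i$ to $j$}}n_e .
\end{equation}
The first formula is multiplicativity of matrix rank. In the second, the upper bound counts nonzero entries. The lower bound is the first formula for a colour class of the proper $2$-colouring of $\tau$.

In the third, deleting an edge $e$ of the path gives a cut of rank $n_e$ that separates $i$ from $j$. Conversely, restrict the edges of the path to their minimum dimension and all other edges to dimension one. Contracting the two path edges at each inner vertex of the path then leaves an identity matrix.

\paragraph{Networks.}
A \emph{shape} is a finite tree with a positive integer dimension on each edge, together with an assignment of each leg to a node. We say that the node \emph{holds} the leg. A node may hold several legs or none. A \emph{network} on a shape places at each node a tensor with one factor for each leg it holds and one factor for each incident edge. Its \emph{value} is the tensor obtained by contracting along the edges. If every node holds exactly one leg, then the values of networks on the shape are precisely the restrictions of the corresponding tree tensor.

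\section{A universal sum of trees}

We first expand a tensor along one pair of legs. We then describe a list of shapes that depends only on the profile, and show that repeated expansion writes any $q$-bounded tensor as a sum of networks on these shapes.

\subsection{Separating two legs}

An \emph{arrangement} of a finite set $M$ is a sequence $(B_0,\dots,B_{\ell+1})$, $\ell\ge0$, of disjoint sets with union $M$, in which $B_1,\dots,B_\ell$ are nonempty. The first and last sets may be empty.

The next lemma comes from differentiating a Schur complement identity, as in \cite{CM,MZ}. We give the proof because we need its last assertion.

\begin{lemma}\label{lem:chain}
Let $S$ be a tensor with set of legs $\{s,t\}\sqcup M$. Let $r\ge1$ satisfy $\Q_{s,t}(S)\le r$ and $|\FF|>r+1$. Then $S$ is a sum of values of networks, one for each arrangement $(B_0,\dots,B_{\ell+1})$ of $M$, with the following properties.
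\begin{enumerate}[\upshape(i)]
\item The shape is a path $v_0,\dots,v_{\ell+1}$ whose edges have dimension $r$. The node $v_u$ holds $B_u$. In addition, $v_0$ holds $s$ and $v_{\ell+1}$ holds $t$.
\item If a node holds two legs $i,j$ of $S$, then its tensor $S'$ satisfies $\Q_{i,j}(S')\le\Q_{i,j}(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S=0$, take all node tensors to be zero. Otherwise let $\rho=\Q_{s,t}(S)$. Choose functionals $z_l$, $l\in M$, that contract $S$ to a matrix of rank $\rho$, with rows on leg $s$ and columns on leg $t$.

Let $x_l$, $l\in M$, be arbitrary functionals. For $B\subseteq M$, let $H_B$ be the matrix obtained by contracting leg $l$ with $x_l$ for $l\in B$, and with $z_l$ for $l\in M\setminus B$. The matrix $H_\emptyset$ has rank $\rho$ and does not depend on the $x_l$. Fix matrices $U,W$ with $UH_\emptyset W=\mathrm{Id}_\rho$.

Let $y_l$, $l\in M$, be indeterminates and put $y^B=\prod_{l\in B}y_l$. Contraction with the functionals $z_l+y_lx_l$ gives the matrix
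\[
 H=\sum_{B\subseteq M}y^BH_B .
\]
Its minors of size $\rho+1$ vanish at every point of $\FF^M$. They have degree at most $\rho+1<|\FF|$ in each variable, so they are zero as polynomials. Hence $H$ has rank at most $\rho$ over $\FF(y)$.

The matrix $UHW$ has constant term $\mathrm{Id}_\rho$, so it is invertible over both $\FF(y)$ and $\FF[[y]]$. In particular the columns of $HW$ span the column space of $H$, say $H=HWX$. Multiplying on the left by $U$ determines $X$, and we obtain
\[
 H=HW(UHW)^{-1}UH,\qquad
 (UHW)^{-1}=\sum_{\ell\ge0}(-1)^\ell\Bigl(\sum_{B\ne\emptyset}y^B\,UH_BW\Bigr)^{\ell}.
\]
The coefficient of $y^M$ in the first identity is
\begin{equation}\label{eq:chain}
 H_M=\sum_{(B_0,\dots,B_{\ell+1})}(-1)^\ell\,
 (H_{B_0}W)\,(UH_{B_1}W)\cdots(UH_{B_\ell}W)\,(UH_{B_{\ell+1}}),
\end{equation}
where the sum is over arrangements of $M$.

As a function of the $x_l$, the left side is the tensor $S$. The factor containing $H_{B_u}$ is multilinear in the $x_l$ with $l\in B_u$ and does not depend on the others. So each term of \eqref{eq:chain} is the value of a network on a path with edge dimension $\rho$. We absorb the sign into one node and pad the edges with zeros to dimension $r$. This gives (i).

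Up to sign, each node tensor arises from $S$ by applying functionals or linear maps only to legs that the node does not hold. Thus any matrix on legs $i,j$ obtained from it by contraction is, up to sign, also obtained from $S$ by contraction. This gives (ii).
\end{proof}

\subsection{Refining shapes}

Fix a profile $q$. Order the pairs $s<t$ so that $q_{s,t}$ is nondecreasing. Start with the shape that has one node, holding all of $[k]$, and repeat the following \emph{round} as long as some node holds two legs.

\begin{quote}
Take the first pair $s,t$ that is held by a common node $v$. Let $M$ consist of the other legs held by $v$ and the edges incident to $v$. Choose an arrangement $(B_0,\dots,B_{\ell+1})$ of $M$. Replace $v$ by a path $v_0,\dots,v_{\ell+1}$ with edges of dimension $q_{s,t}$. Attach the legs and edges in $B_u$ to $v_u$, the leg $s$ to $v_0$, and the leg $t$ to $v_{\ell+1}$.
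\end{quote}

Each round increases the number of nodes that hold a leg, so there are at most $k-1$ rounds. A \emph{run} is a complete sequence of choices of arrangements.

\begin{lemma}\label{lem:shapes}
Every shape that occurs in a run has the following properties.
\begin{enumerate}[\upshape(i)]
\item If legs $i,j$ are held by different nodes, then the path between these nodes has an edge of dimension at most $q_{i,j}$.
\item Every node that holds no leg has degree at least three.
\end{enumerate}
Moreover, there are at most $N_k$ runs.
\end{lemma}

\begin{proof}
Both properties hold at the start. Consider one round. Each old edge keeps its dimension and separates the same legs as before. If $i,j$ are separated for the first time, then both were held by $v$, so $q_{s,t}\le q_{i,j}$ by the choice of $s,t$. They are now separated by a new edge, of dimension $q_{s,t}$. This proves (i).

Nodes other than $v$ keep their degrees. A new node without a leg is one of $v_1,\dots,v_\ell$. It has two new edges and at least one old edge, since its set $B_u$ is nonempty. This proves (ii).

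To count runs, label each edge of the final shape by the round in which it was created. We claim that the labelled shape determines the run. Contracting the edges with label greater than $u$ recovers the shape after round $u$. In that shape, the edges with label $u$ form the path from $s$ to $t$ created in that round. By (ii), every leaf holds a leg, so each old edge at $v$ is identified by the nonempty set of legs behind it. The positions of these edges and of the legs along the path therefore determine the arrangement. This proves the claim.

A final shape has exactly $k$ nodes that hold a leg. If it has $p$ nodes in all, then (ii) gives $2(p-1)\ge k+3(p-k)$, so $p\le2k-2$. Name the nodes that hold a leg after that leg, and number the others arbitrarily. By Cayley's formula, the number of runs is at most
\[
 \sum_{p=k}^{2k-2}p^{p-2}(k-1)^{p-1}\le k\,(2k)^{2k-4}\,k^{2k-3}\le N_k .\qedhere
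\]
\end{proof}

\subsection{Decomposing a bounded tensor}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Call a network \emph{good} if, whenever a node holds two legs $i,j\in[k]$, its tensor $S$ satisfies $\Q_{i,j}(S)\le q_{i,j}$. A $q$-bounded tensor $T$ is the value of a good network on the initial shape.

Take a good network on a shape that occurs in a run and is not final. Let $s,t,v$ be as in the next round. Apply Lemma~\ref{lem:chain} to the tensor at $v$ with $r=q_{s,t}$, treating the edges at $v$ as legs of that tensor. This writes the value of the network as a sum of values of networks, one for each choice in the round. They are good by Lemma~\ref{lem:chain}(ii). By induction, $T$ is a sum with one term for each run, and that term is the value of a network on the final shape of the run.

It remains to remove the nodes that hold no leg. Let $v$ be such a node and let $e$ be an edge at $v$ of largest dimension. Contract $e$, merging the two tensors at its ends. The value of the network is unchanged, and each node still holds at most one leg. A path between two legs that used $e$ also used another edge at $v$, whose dimension is no larger. So property (i) of Lemma~\ref{lem:shapes} is preserved.

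Repeat this, breaking ties by a fixed rule, until every node holds exactly one leg. The resulting shape defines a tree tensor. It is $q$-bounded by \eqref{eq:tree} and property (i), and it depends only on $q$ and the run. Let $\Gamma_1,\dots,\Gamma_N$ be these tensors, one for each run. Then $N\le N_k$, and $T$ is a sum of one restriction of each $\Gamma_a$.
\end{proof}

\section{The optimal tensor-to-matrix inequality}

In this section we derive the bounds on ranks, and then give the example showing that a constant is necessary.

\subsection{Extremal tensors}

\begin{proof}[Proof of Corollary~\ref{cor:extremal}]
There are finitely many $q$-bounded tree tensors, since an edge $\{i,j\}$ of such a tensor has dimension at most $q_{i,j}$. The first inequality is immediate. For the second, Theorem~\ref{th:main} gives $f(T)\le\sum_af(\Gamma_a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spanning}]
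Let $\KK$ be an infinite extension of $\FF$, and let $q_{i,j}\ge1$ be the value of $\Q_{i,j}(T)$ over $\KK$. Flattening ranks do not change under field extension. By Corollary~\ref{cor:extremal}, there is a $q$-bounded tree tensor $\Gamma$ with $\R_I(T)\le N_k\R_I(\Gamma)$. Its edges that cross $I$ form a forest. Extend this forest to a spanning tree $\tau$ of the complete bipartite graph. By \eqref{eq:tree},
\[
 \R_I(T)\le N_k\prod_{\{i,j\}\in\tau}q_{i,j}.
\]

Suppose that $|\FF|>\R_I(T)$ and $\{i,j\}\in\tau$. Contract the other legs with functionals whose coordinates are indeterminates. The resulting matrix has a nonzero minor of size $q_{i,j}\le\R_I(T)$. This minor has degree less than $|\FF|$ in each variable, so it is nonzero at some point over $\FF$. Hence $q_{i,j}=\Q_{i,j}(T)$, which proves \eqref{eq:new}. The bound on a single $\Q_{i,j}$ follows by taking the largest factor.

For arbitrary $\FF$ it suffices to show $q_{i,j}\le2^{k-2}\Q_{i,j}(T)$. A comparison up to a constant is part of \cite{MZ}; here is a short proof of the form we need. Take a matrix of linear forms in $d$ variables over any field, with generic rank $r$ and with rank at most $\rho$ on $\{0,1\}^d$. A nonzero minor of size $r$ has degree $r$ and vanishes to order at least $r-\rho$ at each point of $\{0,1\}^d$. By the multiplicity Schwartz--Zippel lemma \cite{DKSS}, the orders of vanishing of a nonzero polynomial of degree $r$ at these points sum to at most $r2^{d-1}$. So $\rho\ge r/2$. Apply this to the $k-2$ contracted legs in turn, each time over the field of rational functions in the variables of the legs not yet treated.
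\end{proof}

For nonconstant profiles, Corollary~\ref{cor:extremal} can be stronger than Theorem~\ref{th:spanning}. For example, take $k=4$, $I=\{1,2\}$, $q_{1,4}=m$, and all other $q_{i,j}$ equal to $n\ge m$. Then \eqref{eq:old} gives $n^3m$ and \eqref{eq:new} gives $O(n^3)$. Over a large field the true maximum is $\Theta(n^2m)$, because every $q$-bounded tree has an edge of dimension at most $m$. In general the optimal bound involves the chromatic number.

\begin{corollary}
Let $G$ be a graph on $[k]$ with chromatic number $\chi$, let $1\le m\le n$, and let $|\FF|>n+1$. Put $q_{i,j}=m$ on the edges of $G$ and $q_{i,j}=n$ on all other pairs. The largest tensor rank of a $q$-bounded tensor lies between $n^{k-\chi}m^{\chi-1}$ and $N_k\,n^{k-\chi}m^{\chi-1}$.
\end{corollary}

\begin{proof}
In a $q$-bounded tree tensor all edges have dimension at most $n$. Delete those of dimension at most $m$. By \eqref{eq:tree}, the remaining components are independent sets of $G$, so at least $\chi-1$ edges were deleted. Hence the rank is at most $n^{k-\chi}m^{\chi-1}$. To attain this value, take an optimal colouring, connect each colour class by a tree with edges of dimension $n$, and join the classes by $\chi-1$ edges of dimension $m$. Now apply Corollary~\ref{cor:extremal}.
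\end{proof}

We also obtain a two-sided growth estimate for spectral points, that is, for normalized monotone functions that are additive under $\oplus$ and multiplicative under $\boxtimes$.

\begin{corollary}
Let $F$ be a spectral point for $k$-tensors over an infinite field, and let $T\ne0$. Put $\mu=\max_{i\ne j}F(\unit{\Q_{i,j}(T)}_{i,j})$. Then $\mu\le F(T)\le N_k\,\mu^{k-1}$.
\end{corollary}

\begin{proof}
The lower bound is monotonicity. For the upper bound, take $q_{i,j}=\Q_{i,j}(T)$ in Corollary~\ref{cor:extremal}. A $q$-bounded tree tensor is a product of $k-1$ matrices, and $F$ is at most $\mu$ on each of them.
\end{proof}

\subsection{An example from the cross product}

\begin{proof}[Proof of Theorem~\ref{th:cross}]
Let $C$ be the $4$-tensor given by the following multilinear form on $(\FF^3)^4$:
\[
 C(x_1,x_2,x_3,x_4)=(x_1\times x_3)\cdot(x_2\times x_4)
 =(x_1\cdot x_2)(x_3\cdot x_4)-(x_1\cdot x_4)(x_2\cdot x_3).
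\]
For fixed $w$, the map $x\mapsto x\times w$ has rank at most two. Fix two arguments of $C$. If the free arguments lie in different cross products, the resulting bilinear form factors through such a map. If they lie in the same cross product, the form is $(x,x')\mapsto x\cdot(x'\times w)$ for some $w$. In both cases its rank is at most two. So all $\Q_{i,j}(C)\le2$.

The flattening of $C$ along $\{1,2\}$ is the map $X\mapsto\tr(X)\,\mathrm{Id}_3-X^{\mathsf T}$ on $3\times3$ matrices. A matrix in its kernel has the form $\lambda\,\mathrm{Id}_3$ with $3\lambda=\lambda$, so it is zero. Thus $\R_{\{1,2\}}(C)=9$.

Let $T$ be the Kronecker product of $m$ copies of $C$, placed so that they share their first leg and each has three private legs. Let $I$ consist of the shared leg and the second leg of each copy. Then $k=3m+1$ and $\R_I(T)=9^m$.

Take two legs $i,j$, where $j$ is a private leg of a copy $C'$, and contract all other legs. If $i$ is also a private leg of $C'$, the other copies and the functional on the shared leg combine into one functional on the first leg of $C'$. The matrix is then a contraction of $C'$. Otherwise the two other private legs of $C'$ are contracted, and the matrix factors through the resulting matrix between $j$ and the first leg of $C'$. In both cases the rank is at most two.

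Every product along a spanning tree is therefore at most $2^{k-1}=8^m$.
\end{proof}

\section{Every tree is needed}

We prove Theorem~\ref{th:lower} by removing one leaf at a time. For the induction we allow error terms that have small rank on one leg. The step that eliminates such a term by contraction is borrowed from Tao's argument for the slice rank of a diagonal tensor \cite{Tao}.

\begin{lemma}\label{lem:cost}
Let $m\ge n\ge1$ and $w=m^{k-2}/n^{k-1}$. Let $\tau$ be a tree on a set $X$ of legs, where $2\le|X|\le k$, and let $d_i$ be the degree of $i$ in $\tau$. Suppose that
\begin{equation}\label{eq:decomp}
 \Gamma_\tau(n)=\sum_{a=1}^NT_a+\sum_{i\in X}E_i,
\end{equation}
where $T_a\le\Gamma_{\tau_a}(m)$ for trees $\tau_a\ne\tau$ on $X$. Then
\[
 Nw+\sum_{i\in X}\frac{\R_i(E_i)}{n^{d_i}}\ge1 .
\]
\end{lemma}

\begin{proof}
Call the left side the \emph{cost} of the decomposition. We use induction on $|X|$. If $|X|=2$, there is only one tree, so $N=0$. The claim is then subadditivity of matrix rank.

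Let $|X|\ge3$. Suppose that some $\tau_a$ differs from $\tau$ in the degree of some vertex. Both trees have the same degree sum, so some $i$ has degree at most $d_i-1$ in $\tau_a$. Since $d_i\le k-1$,
\[
 \frac{\R_i(T_a)}{n^{d_i}}\le\frac{m^{d_i-1}}{n^{d_i}}
 =\frac1n\Bigl(\frac mn\Bigr)^{d_i-1}\le w .
\]
Absorbing $T_a$ into $E_i$ therefore does not increase the cost. So we may assume that every vertex has the same degree in each $\tau_a$ as in $\tau$.

Suppose for a contradiction that the cost $c$ is less than $1$. Let $j$ be a leaf of $\tau$ and let $p$ be its neighbour. The spaces on these legs are $V_j=\FF^n$ and $V_p=\FF^n\otimes V'$, where $\dim V'=n^{d_p-1}$.

Put $\varepsilon=\R_j(E_j)/n$, so that $\varepsilon\le c<1$. The functionals on $V_j$ that contract $E_j$ to zero form a space of dimension $n'=(1-\varepsilon)n\ge1$. Let $f_1,\dots,f_{n'}$ be a basis of this space, and identify each $f_u$ with its coordinate vector in $\FF^n$. Contracting leg $j$ of $\Gamma_\tau(n)$ with $f_u$ gives a copy of $\Gamma_{\tau-j}(n)$ whose leg $p$ lies in the subspace $f_u\otimes V'$.

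Let $K\subseteq V_p$ be the image of the flattening of $E_p$ at leg $p$, so that $\dim K=\R_p(E_p)$. The sum of the subspaces $f_u\otimes V'$ is direct. Hence for some $u$ the intersection $K'=K\cap(f_u\otimes V')$ satisfies
\[
 \dim K'\le\frac{\R_p(E_p)}{(1-\varepsilon)n}.
\]
A complement of $K'$ in $K$ meets $f_u\otimes V'$ trivially. So there is a projection $\pi$ of $V_p$ onto $f_u\otimes V'$ that vanishes on this complement, and then $\pi(K)=K'$.

Apply $f_u$ on leg $j$ and $\pi$ on leg $p$ to \eqref{eq:decomp}. The left side becomes $\Gamma_{\tau-j}(n)$. The terms on the right change as follows.
\begin{itemize}
\item The term $E_j$ becomes zero.
\item The term $E_p$ now has rank at most $\dim K'$ on leg $p$, whose degree is now $d_p-1$. Its contribution to the cost grows by a factor of at most $1/(1-\varepsilon)$.
\item For $i\notin\{j,p\}$, the degree of $i$ is unchanged and $\R_i(E_i)$ does not increase.
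\item The vertex $j$ is a leaf of each $\tau_a$, so $T_a$ becomes a restriction of $\Gamma_{\tau_a-j}(m)$. Moreover $\tau_a-j\ne\tau-j$. Otherwise equality of degrees would force the neighbour of $j$ in $\tau_a$ to be $p$, giving $\tau_a=\tau$.
\end{itemize}
We have obtained a decomposition of the required form for $\tau-j$, of cost at most $(c-\varepsilon)/(1-\varepsilon)<1$. This contradicts the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{lem:cost} with $X=[k]$ and all $E_i=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:number}]
(a) A direct sum of $c$ copies of $\Gamma_\tau(n)$ is a restriction of $\Gamma_\tau(cn)$. To see this, divide the indices of each edge into $c$ blocks, and keep at each vertex only the basis vectors whose incident edges use the same block. Since $\tau$ is connected, all edges then use the same block. Now apply Theorem~\ref{th:main} to the constant profile $n$, and group the summands by their tree.

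(b) The bound on $\Q_{i,j}$ follows from subadditivity and \eqref{eq:tree}. If there are $N<k^{k-2}$ summands, then some tree $\tau$ is not used. Since $\Gamma_\tau(n)\le\Sigma(n)$, Theorem~\ref{th:lower} gives $(km)^{k-2}>Nm^{k-2}\ge n^{k-1}$.
\end{proof}

\section{Asymptotic parameters}

We use two known results. The first is the slice rank bound \cite{Tao}:
\begin{equation}\label{eq:slice}
 \Q(S_1\oplus\dots\oplus S_N)\le\sum_{a=1}^N\min_{i\in[k]}\R_i(S_a).
\end{equation}
The second is the theorem of Vrana and Christandl \cite{VC} for the complete graph, which is also used in \cite[Corollary~3.5]{CHNVZ}:
\begin{equation}\label{eq:complete}
 \AQ\Bigl(\bigkron_{i<j}\unit{n}_{i,j}\Bigr)=n^{k-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:asymp}]
By Theorem~\ref{th:main}, $T^{\boxtimes m}$ is a restriction of a direct sum of at most $N_k^m$ products
\[
 P=\Gamma_{\tau_1}(n)\boxtimes\dots\boxtimes\Gamma_{\tau_m}(n).
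\]
Let $D_i$ be the sum of the degrees of $i$ in these $m$ trees, so that $\R_i(P)=n^{D_i}$.

Since $\sum_iD_i=2m(k-1)$, some $D_i$ is at most $m(2-2/k)$. By \eqref{eq:slice}, $\Q(T^{\boxtimes m})\le N_k^mn^{m(2-2/k)}$.

In a tree on $k$ vertices, the degrees of two distinct vertices sum to at most $k$. So $\min(D_s,D_t)\le mk/2$, and subadditivity gives $\Q_{s,t}(T^{\boxtimes m})\le N_k^mn^{mk/2}$. Taking $m$th roots proves both upper bounds.

For optimality, let $S$ be the direct sum of the $k$ stars on $[k]$, with all edges of dimension $n$. Then all $\Q_{i,j}(S)\le kn$. The power $S^{\boxtimes k}$ restricts to the product of all $k$ stars, which is $\bigkron_{i<j}\unit{n^2}_{i,j}$. By \eqref{eq:complete}, $\AQ(S)\ge n^{2-2/k}$.

The square $S^{\boxtimes2}$ restricts to the product of the stars centred at $s$ and at $t$. Their edges form $k$ edge-disjoint paths from $s$ to $t$: two of length one and $k-2$ of length two. Contracting at the middle vertices gives $\Q_{s,t}(S^{\boxtimes2})\ge n^k$, so $\AQ_{s,t}(S)\ge n^{k/2}$.
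\end{proof}

\begin{remark}\label{rem:barrier}
Let $L$ be a function of a profile, nondecreasing in each entry, such that $\AQ(T)\ge L((\Q_{i,j}(T))_{i,j})$ for all $T\ne0$. Consider $E=\bigoplus_{i<j}\unit{r}_{i,j}$, which has all $\Q_{i,j}\ge r$. Each summand of $E^{\boxtimes m}$ is a product of $m$ edges, so it has a vertex of degree at most $2m/k$. By \eqref{eq:slice}, $\AQ(E)\le\binom k2r^{2/k}$.

Taking $r=k^{k-2}n$ shows that $L$ is $O_k(n^{2/k})$ on the profile of $\Sigma(n)$. All flattening ranks of $\Sigma(n)$ are at least $n^{k-1}$. So no such $L$ yields $\AQ(T)\ge\min_I\R_I(T)^c$ for all $T$ with $c>2/(k(k-1))$.
\end{remark}

\section{Discussion and open problems}

For fixed $k$ and large enough fields, the extremal problems above are settled up to constants. Three questions remain.

\begin{itemize}
\item \textbf{The constant for particular parameters.}
The number of trees in Theorem~\ref{th:main} is $k^{\Theta(k)}$. For flattening rank we have only an exponential lower bound on the constant, against the upper bound $k^{O(k)}$. Is $\R_I(T)\le(c\max_{i,j}\Q_{i,j}(T))^{k-1}$ over infinite fields, for an absolute constant $c$? The same statement for tensor rank would give a rank bound $2^{O(k)}$ for the $k\times k$ determinant tensor, which has all $\Q_{i,j}=2$. For comparison, the bound in \cite{HGJ} is the $k$th Bell number.

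\item \textbf{Small fields.}
The spanning tree inequality holds over every field, with a larger constant. The decomposition itself uses that the generic rank is attained over $\FF$. Does Theorem~\ref{th:main} hold over $\FF_2$ if the number of summands may be any function of $k$?

\item \textbf{Larger sets of legs.}
One may keep any set of legs, contract the others, and bound the partition rank of the result. Is there a universal sum of trees that respects such bounds for all sets at once, up to factors depending only on $k$?
\end{itemize}

\end{document}
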